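# What the logarithm does in interaction screening

Claude

*Autonomous unpublished manuscript*

**One Sentence Summary:** The logarithm in the logRISE improves its dependence on temperature, but with the recommended penalty it makes the sample requirement a power of the system size, whose exponent we compute.

**Abstract.** The logRISE learns an Ising model by minimizing the logarithm of the interaction screening objective plus an $\ell_1$ penalty chosen without knowledge of the model. We show that the logarithm has two opposite effects. At fixed size it lowers the temperature exponent: $O(e^{4\gamma})$ samples suffice for every model of width $\gamma$, while the competing estimators need order $e^{4.5\gamma}$ and $e^{5\gamma}$ on the standard hard benchmark. In large systems it lets distant spins overfit the data. For ferromagnets on tori and on transitive expanders of large girth, at every non-critical temperature, we find the phase diagram for $N$ spins and $N^a$ samples. As $a$ grows, the estimator first has no minimizer, then converges to wrong couplings, and finally becomes exact. Both thresholds are given in terms of the infinite system, and with the recommended penalty both are at least $0.36$.

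## Introduction

An Ising model without magnetic fields gives a configuration $\sigma\in\{-1,+1\}^N$ the probability

$$P(\sigma)=\frac1Z\exp\Big(\sum_{i<j}J^*_{ij}\sigma_i\sigma_j\Big).$$

Its width is $\gamma=\max_i\sum_j|J^*_{ij}|$. The inverse Ising problem is to recover the couplings from $M$ independent samples.

Efficient methods treat one site at a time. They include the regularized pseudo-likelihood estimator (RPLE) [2], the regularized interaction screening estimator (RISE) [3], and their relatives [4,5]. At bounded degree these methods need a number of samples logarithmic in $N$ and exponential in $\gamma$, and both dependences are unavoidable [6].

Lokhov, Vuffray, Misra and Chertkov [1] proposed to replace the screening objective by its logarithm. Call the site of interest $0$, put $x_j=\sigma_0\sigma_j$ for $j\ne0$, and write $\langle\cdot\rangle$ for the sample average. Their logRISE minimizes

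$$F(J)=\ln\langle e^{-J\cdot x}\rangle+\lambda\|J\|_1,\qquad \lambda=c\sqrt{\ln(N^2/\epsilon)/M},\tag{1}$$

with the recommended constant $c=0.8$. The RISE and the RPLE have $\langle e^{-J\cdot x}\rangle$ and $\langle\ln(1+e^{-2J\cdot x})\rangle$ as their first terms. As in the analysis of [1], fields are zero and are not fitted.

In the simulations of [1], the logRISE had the best worst-case dependence on $\gamma$ and appeared logarithmic in $N$. Yet its proven bound, $e^{10\gamma}\ln N$, was the weakest of the three. The claim that $c$ can be chosen independently of the model rested on simulations alone.

Several earlier works bear on this. Bento and Montanari [7] showed that the RPLE without thresholding can select the wrong graph at low temperature. Meng, Obuchi and Kabashima [8] studied penalized Ising regression in the paramagnetic phase by the replica method. For linear regression, sharp penalty levels are studied in [9,10]. Closest to our work, Stojanovic, Donhauser and Yang [11] analyzed the maximum $\ell_1$-margin classifier for isotropic Gaussian features. A squared hinge risk governs their problem, as it does our first threshold. Their sharp constants come from Gaussian comparison inequalities, which do not apply to Ising samples.

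Below we ask what the logarithm gains and what it costs, and we answer both questions. To our knowledge, these are the first rigorous sharp penalty thresholds for estimating Ising couplings that extend into the ordered phase.

## Results

Formal statements and proofs are in the Supplementary Text.

### The logarithm rescales the penalty

Let $J^*$ now denote the vector of couplings at site $0$, and let $h=\sum_jJ^*_j\sigma_j$ be the local field. The expected screening objective at the true couplings is

$$S=\mathbb E\,e^{-\sigma_0h}=\mathbb E\operatorname{sech}h\in[\operatorname{sech}\gamma,1].$$

Differentiating (1) shows that the logRISE behaves near $J^*$ like the RISE with penalty $\lambda S$. At low temperature $S$ is typically exponentially small. The logarithm thus reduces the bias caused by the penalty, and weakens the protection against noise by the same factor.

### The gain at low temperature

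For fixed $N$ and any $c>0$, the logRISE estimates every model accurately from $O(e^{4\gamma})$ samples (Theorem 1).

The hardest benchmark in [1] is a ferromagnetic square lattice with one weak antiferromagnetic bond. We prove that the other two estimators cannot match this exponent there.

| Estimator | Exponent of $e^{\gamma}$ measured in [1] | Proved here |
|---|---|---|
| logRISE | 3.8 | at most 4 |
| RISE | 4.5 | at least 4.5 |
| RPLE | 5.2 | at least 5 |

The measurements concern graph recovery, and our bounds concern the accuracy of the couplings.

### Three phases in large systems

Now fix the temperature and let $N\to\infty$ with $M=N^{a+o(1)}$. Consider a uniform ferromagnet on a torus of dimension at least two, or on a vertex-transitive expander of large girth, away from its critical point. Let $m$ be the spontaneous magnetization. In the infinite system, put

$$v=1-m^2,\qquad R=\inf_w\mathbb E(1-w\cdot x)_+^2,$$

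where $w$ ranges over finitely supported vectors. We show that $S^2<R\le v$. The two thresholds are

$$a_0=1-\frac{c^2R}{v},\qquad a_1=1-\frac{c^2S^2}{v},\qquad 1-c^2\le a_0<a_1.\tag{2}$$

They separate three phases (Theorem 3).

- **Collapse, $a<a_0$.** The objective (1) is unbounded below, so the estimator does not exist.
- **Bias, $a_0<a<a_1$.** The estimator exists and converges to a deterministic vector different from $J^*$.
- **Exact recovery, $a>a_1$.** The estimator converges to the true couplings at all sites simultaneously, so thresholding recovers the graph.

With $c=0.8$ we have $a_0\ge0.36$ at every temperature covered. This includes the square lattice used in [1] to illustrate logarithmic scaling.

### Explicit exponents

On cubic graphs with coupling $\beta$, where $\beta_c=\frac12\ln3$, the upper threshold is

$$a_1=\begin{cases}1-c^2\cosh^{-6}\beta,&\beta<\beta_c,\\ 1-c^2(1+e^{-2\beta})^{-3},&\beta>\beta_c.\end{cases}\tag{3}$$

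For $c=0.8$ it tends to $0.36$ at both extremes of temperature and rises to a cusp of height $0.73$ at $\beta_c$. Any $c>(4/3)^{3/2}\approx1.54$ makes $a_1$ negative and restores logarithmic scaling on these graphs.

No constant works for all models. Among bounded-degree models of width $\gamma$, the worst-case exponent at a given site is exactly $1-c^2/\cosh^2\gamma$ whenever this is positive (Theorem 2). A graph with a single edge attains it. Logarithmic scaling for the whole class therefore holds if $c>\cosh\gamma$ and fails if $c<\cosh\gamma$. The RISE, in contrast, is logarithmic with a constant independent of the model [3].

## Discussion

The ratio $S^2/v$ compares the shrinkage of the penalty with the fluctuations of distant spins within a pure phase. In a cold uniform ferromagnet both are small, and the logarithm is close to the correct normalization. If the spin of interest is strongly bound while many other spins are loose, the ratio is small. The logRISE then needs nearly $N$ samples.

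Our size thresholds are asymptotic and do not contradict simulations of small systems. In the biased phase, thresholding may still return the correct graph, and refitting would then remove the bias. For graph recovery alone we therefore only place the exponent in $[a_0,a_1]$. We do not treat the critical point itself.

## Materials and Methods

### Screening identities and the dual bound

If $f$ does not depend on $\sigma_0$, averaging over $\sigma_0$ gives the identities behind the method [1,3]:

$$\mathbb E[e^{-\sigma_0h}f]=\mathbb E[f\operatorname{sech}h],\qquad \mathbb E[\sigma_0e^{-\sigma_0h}f]=0,\qquad \mathbb E[e^{-2\sigma_0h}f]=\mathbb Ef.\tag{4}$$

Thus the weight $q^*=e^{-\sigma_0h}/S$ satisfies $\mathbb Eq^*=1$, $\mathbb E[q^*x]=0$ and $\mathbb E(q^*)^2=S^{-2}$. Reweighting $P$ by $q^*$ gives the cavity measure $Q$, in which the couplings at site $0$ are removed.

For any sample weights $q\ge0$ with $\langle q\rangle=1$, the Gibbs variational inequality gives

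$$F(J)\ge-\langle q\ln q\rangle-J\cdot\langle qx\rangle+\lambda\|J\|_1.\tag{5}$$

This is the usual maximum-entropy duality [12].

### The exponent on a regular tree

On the tree of degree $d$, let $m_c$ be the largest solution of $m_c=\tanh\big((d-1)\operatorname{artanh}(m_c\tanh\beta)\big)$. In the plus state, a spin and its neighbors $l$ have law proportional to $\prod_le^{\beta\sigma_0\sigma_l}(1+m_c\sigma_l)$. With $A_\pm=\cosh\beta\pm m_c\sinh\beta$, we obtain

$$S=\frac2{A_+^d+A_-^d},\qquad v=\frac{4(A_+A_-)^d}{(A_+^d+A_-^d)^2},\qquad \frac{S^2}v=\big(1+(1-m_c^2)\sinh^2\beta\big)^{-d}.$$

For $d=3$ and $\beta>\beta_c$, the fixed-point equation gives $(1-m_c^2)\sinh^2\beta=e^{-2\beta}$. This proves (3).

# Supplementary Text

Section S1 treats systems of fixed size. Section S2 states the results for large systems, and Section S3 proves four lemmas. Section S4 establishes collapse and exact recovery, and Section S5 solves the biased phase.

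Throughout, $\|\cdot\|_p$ is the $\ell_p$ norm of a vector and $\|\cdot\|$ is the $L^2$ norm of a random variable.

## S1. Analysis at fixed size

**Theorem 1.** *Fix $N$, $c>0$ and $\epsilon\in(0,1)$.*

*(a) There is a constant $C$ with the following property. For every model of width at most $\gamma$ and every $\delta\in(0,1]$, suppose $M\ge Ce^{4\gamma}/\delta^2$. Then with probability at least $1-\epsilon$, at every site, $F$ has a minimizer and all minimizers satisfy $\|\hat J-J^*\|_1<\delta$.*

*(b) Take the $L\times L$ torus, $L\ge4$, with coupling $-\alpha<0$ on one edge $\{0,k\}$ and $\beta\ge\alpha$ on all others, so that $\gamma=4\beta$. The probability that the RISE has a minimizer with $\|\hat J-J^*\|_\infty\le\alpha/2$ at site $0$ is at most $C\sqrt M e^{-9\beta}$. For the RPLE it is at most $C\sqrt Me^{-10\beta}$. Here $C$ does not depend on $\beta$ or $M$.*

**Proof of (a).** Let $A=\mathbb E[e^{-\sigma_0h}xx^\top]$ and $\|\Delta\|_A^2=\Delta^\top A\Delta=S\,\mathbb E_Q(\Delta\cdot x)^2$. Under $Q$, each spin has conditional variance at least $e^{-2\gamma}$ given the others. Together with (4), this gives

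$$\|\Delta\|_A^2\ge Se^{-2\gamma}\|\Delta\|_1^2/N^2,\qquad A\succeq e^{-\gamma}\,\mathbb E[xx^\top].\tag{S1}$$

By (4), the vector $g=\langle e^{-\sigma_0h}x\rangle$ is centered with covariance $\mathbb E[xx^\top]/M$. Hence $\mathbb E[g^\top A^{-1}g]\le Ne^\gamma/M$.

The rank-one matrix $Y=A^{-1/2}e^{-\sigma_0h}xx^\top A^{-1/2}$ has mean $I$. By (S1) and $S\ge e^{-\gamma}$, its trace is at most $N^2e^{4\gamma}$. Hence $\mathbb E\|\langle Y\rangle-I\|_F^2\le N^3e^{4\gamma}/M$.

Put $\eta=\epsilon/3N$. If $C$ is large, then $\lambda\le1$, and Markov's inequality gives, with probability at least $1-3\eta$,

$$\langle e^{-\sigma_0h}\rangle\le S/\eta,\qquad g^\top A^{-1}g\le \frac{Ne^\gamma}{\eta M},\qquad\langle Y\rangle\succeq I/2.$$

Suppose that $\|\Delta\|_1=\delta$ and $F(J^*+\Delta)\le F(J^*)$. Then $\langle e^{-(J^*+\Delta)\cdot x}\rangle\le(1+2\lambda\delta)\langle e^{-\sigma_0h}\rangle$. Since $e^{-z}\ge1-z+z^2/3$ for $|z|\le1$, it follows that

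$$\tfrac16\|\Delta\|_A^2\le\|\Delta\|_A\sqrt{Ne^\gamma/(\eta M)}+2\lambda\delta S/\eta.$$

Dividing by $\|\Delta\|_A^2$ and using (S1), we get

$$\frac16\le\frac{N^{3/2}e^{2\gamma}}{\delta\sqrt{\eta M}}+\frac{2N^2\lambda e^{2\gamma}}{\eta\delta}.$$

This is false for large $C$. Convexity of $F$ and a union bound over sites finish the proof. ∎

**Proof of (b).** Let $l\ne k$ be another neighbor of $0$. An accurate minimizer has $\hat J_l>0>\hat J_k$. Stationarity then gives $\langle qx_l\rangle=\lambda=-\langle qx_k\rangle$, where $q=e^{-\hat J\cdot x}$ for the RISE and $q=2/(1+e^{2\hat J\cdot x})$ for the RPLE. Subtracting,

$$\lambda\le\langle q\,\mathbf 1\{\sigma_k\ne\sigma_l\}\rangle.$$

Accuracy implies $|\hat J\cdot x-\sigma_0h|\le N\alpha/2$. So $q\le Ce^{-\sigma_0h}$ for the RISE. For the RPLE, $q\le Ce^{-\sigma_0h}\operatorname{sech}h\le C'e^{-\beta}e^{-\sigma_0h}$, because $|h|\ge\beta-\alpha$.

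It remains to estimate $\mathbb E[e^{-\sigma_0h}\mathbf 1\{\sigma_k\ne\sigma_l\}]=S\,Q(\sigma_k\ne\sigma_l)$. The measure $Q$ is a ferromagnet on the torus with one vertex removed. That graph is 3-edge-connected, so $Q(\sigma_k\ne\sigma_l)\le2^Ne^{-6\beta}$. The all-plus configuration has $Q$-probability at least $2^{-N}$, so $S=1/\mathbb E_Qe^{\sigma_0h}\le2^Ne^{\alpha-3\beta}$. Markov's inequality gives both bounds. ∎

## S2. Statements for large systems

From now on, degrees are at most $d$ and $|J^*_{ij}|\le\beta$. The quantities $d,\beta,c,\epsilon$ are fixed, and

$$N\to\infty,\qquad M/\ln N\to\infty,\qquad \ln M/\ln N\to a\in[0,1).$$

Put $\rho=\sqrt{2\ln N/M}$, so that $\rho\to0$ and $\lambda=(c+o(1))\rho$. We write w.h.p. for "with probability tending to one".

A sequence of models has *noise floor* $v_->0$ if there are $N^{1-o(1)}$ disjoint, mutually non-adjacent sets of sites $B_j\ni j$ such that $\sigma_j$ has conditional variance at least $v_-$ given any configuration outside $B_j$.

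**Theorem 2.**

*(a) Let $s_N\in[-1,1]$ be functions of the spins other than $\sigma_0$, with $\max_{j\ne0}\mathbb E(\sigma_j-s_N)^2\le v_++o(1)$. If $c^2\liminf S^2>(1-a)v_+$, then w.h.p. $F$ has a minimizer, and $\|\hat J-J^*\|_2\to0$ in probability, uniformly over minimizers.*

*(b) Suppose the noise floor is $v_-$. Let $w_N$ be vectors with bounded entries and support of bounded size. If $c^2\limsup\mathbb E(1-w_N\cdot x)_+^2<(1-a)v_-$, then $\inf F=-\infty$ w.h.p.*

Taking $s_N=0$ in (a) shows that $a>1-c^2/\cosh^2\gamma$ always suffices. For a single edge $\{0,1\}$ with coupling $\gamma$, take $v_-=1$ and $w\cdot x=x_1\tanh\gamma$ in (b). Then $\mathbb E(1-w\cdot x)_+^2=\operatorname{sech}^2\gamma$, so the estimator collapses below that same exponent.

Next, let $G_N$ be vertex-transitive graphs of degree $d\ge3$, with all couplings equal to $\beta>0$. Assume they converge locally to an infinite vertex-transitive graph, whose vertices we use to label the sites near $0$. Let $P^\pm$ be the plus and minus states of the limit, put $m=\mathbb E^+\sigma_0$, and let $\bar\sigma=N^{-1}\sum_j\sigma_j$. We call the sequence *homogeneous* if:

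- **(H1)** the Ising measures converge locally to $P_\infty=(P^++P^-)/2$;
- **(H2)** $|\bar\sigma|\to m$ in probability;
- **(H3)** $\chi=\sum_j\operatorname{Cov}^+(\sigma_0,\sigma_j)<\infty$.

**Theorem 3.** *For a homogeneous sequence, compute $S,R,v$ under $P_\infty$ and define $a_0,a_1$ by (2). Then $S^2<R\le v$, and the following hold.*

*(i) If $a<a_0$, then $\inf F=-\infty$ w.h.p.*

*(ii) If $a_0<a<a_1$, then $F$ has a minimizer w.h.p. There is a deterministic $w^\circ\ne J^*$ such that, for each fixed $k$, $\hat J_k\to w^\circ_k$ in probability, uniformly over minimizers.*

*(iii) If $a>a_1$, then w.h.p. minimizers exist at every site. The maximum of $\|\hat J-J^*\|_2$ over all sites and minimizers tends to zero in probability.*

**Examples.** For $\beta\ne\beta_c$, tori of dimension at least two are homogeneous. So are vertex-transitive edge expanders of diverging girth, such as the cubic graphs of [13].

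To check this, let $\mu_j$ be the conditional mean of $\sigma_j$ given the spins outside the ball of radius $r$ around $j$. By monotonicity, $|\mu_j|\le m_r$, where $m_r\downarrow m$ is the magnetization with plus boundary. The variables $\sigma_j-\mu_j$ are uncorrelated at distances above $2r+1$. Hence $|\bar\sigma|\le m+o(1)$ in probability. For $\beta<\beta_c$, this and uniqueness of the Gibbs state give (H1) and (H2).

For $\beta>\beta_c$, the mean of $\sigma_0$ conditioned on the sign of the magnetization being plus tends to $m$. This is a consequence of [14, Theorem 1.4] for tori and of [15, Theorem 2.4] for expanders. It gives (H2). Every local limit of the conditioned measures is then a Gibbs state with magnetization $m$ at each site, so it equals $P^+$. This gives (H1).

On the lattice, truncated correlations in $P^+$ decay exponentially for every $\beta\ne\beta_c$ [16,17], which gives (H3). On the tree they equal $v\theta^{\text{distance}}$, where $(d-1)\theta<1$ is the slope of the cavity map at its largest fixed point.

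## S3. Correcting weights and fitting noise

The first lemma shows that an imbalance that is small in $\ell_2$ can be removed by a uniformly small change of weights. Its proof uses the small-ball method [18].

**Lemma 1.** *There are $\kappa\in(0,1)$ and $C$, depending only on $d$ and $\beta$, such that:*

*(a) $P(w\cdot x\ge\kappa\|w\|_2)\ge\kappa$ for all $w$. The same holds in infinite volume for finitely supported $w$.*

*(b) With probability $1-o(1/N)$, for every vector $b$ there is $f\in\mathbb R^M$ with*

$$\langle f\rangle=0,\qquad\|f\|_\infty\le C\|b\|_2,\qquad\|\langle fx\rangle-b\|_\infty\le C\rho\|b\|_2.$$

**Proof.** (a) A proper coloring gives an independent set carrying at least a fraction $1/(d+1)$ of $\|w\|_2^2$. Condition on its complement. Then $w\cdot x$ is a constant plus independent centered terms, each bounded by $2|w_j|$ and of variance at least $w_j^2\operatorname{sech}^2(\beta d)$. Its fourth moment is at most a constant times its squared second moment. The Paley–Zygmund inequality gives the claim for $|w\cdot x|$. Flipping $\sigma_0$ reverses the sign and changes probabilities by a factor of at most $e^{2\beta d}$.

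(b) Let $\phi(z)=\min(z_+,1)$ and $\theta=\kappa^2/12$. Consider the vectors with $\|w\|_2=1$ and $\|w\|_1\le\theta/\rho$. By (a), $\mathbb E\phi(w\cdot x)\ge\kappa^2$. Symmetrization and contraction give

$$\mathbb E\sup_w\big(\mathbb E\phi(w\cdot x)-\langle\phi(w\cdot x)\rangle\big)\le\frac{2\theta}\rho\sqrt{\frac{2\ln 2N}M}\le\frac{\kappa^2}4.$$

By McDiarmid's inequality, all these vectors satisfy $\langle\phi(w\cdot x)\rangle\ge\kappa^2/2$, except with probability $e^{-\Omega(M)}$. Applying this to $\pm w$, we obtain for every $w$

$$\min_{t\in\mathbb R}\langle|w\cdot x-t|\rangle+6\rho\|w\|_1\ge\tfrac12\kappa^2\|w\|_2.$$

Indeed, when $\|w\|_1>\theta\|w\|_2/\rho$, the second term alone suffices.

The left side is the support function of the compact convex set $\{\langle fx\rangle+e:\langle f\rangle=0,\ \|f\|_\infty\le1,\ \|e\|_\infty\le6\rho\}$. This set therefore contains the Euclidean ball of radius $\kappa^2/2$. ∎

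**Lemma 2.** *Let $q$ and $s_N$ be uniformly bounded functions of $\sigma$. Suppose $\mathbb E[q^2(\sigma_j-s_N)^2]\le V+o(1)$ uniformly outside a set of sites of bounded size, and $(1-a)V<c_1^2$. Then w.h.p.*

$$\langle qx\rangle-\mathbb E[qx]=e+e',\qquad\|e\|_2=o(1),\qquad\|e'\|_\infty\le c_1\rho.$$

**Proof.** Choose $0<c_0<c_1$ with $(1-a)V<c_0^2$. Let $Z_j$ be the centered sample mean of $q\sigma_0(\sigma_j-s_N)$. Hoeffding's inequality gives $\max_j|Z_j|\le C\rho$ w.h.p. Outside the exceptional set, Bernstein's inequality gives

$$P(|Z_j|>c_0\rho)\le N^{-c_0^2/V+o(1)}.\tag{S2}$$

So w.h.p. only $o(\rho^{-2})$ coordinates exceed $c_0\rho$, and we put them into $e$. The remaining term is the centered sample mean of $q\sigma_0s_N$. It is common to all coordinates and is $O_P(M^{-1/2})=o_P(\rho)$. ∎

The third lemma bounds the price of fitting a prescribed function with irrelevant spins. We combine a half-space estimate for random polytopes, as in [19], with sample compression [20].

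**Lemma 3.** *Suppose the noise floor is $v_-$. Let $u$ be a uniformly bounded function of boundedly many spins, and let $\delta>0$. Then w.h.p. there is $\Delta$ such that $\Delta\cdot x=u$ on every sample and*

$$\lambda\|\Delta\|_1\le\frac{c\,\|u\|}{\sqrt{(1-a)v_-}}+\delta.$$

**Proof.** Discard the sets $B_j$ that contain site $0$ or a variable of $u$. There remain $n=N^{1-o(1)}$ of them. In all samples, condition on the spins outside the remaining sets.

The vector $u\in\mathbb R^M$ is now fixed. The columns $X_j\in\{\pm1\}^M$, which list the sampled values of $x_j$, are independent. Their entries are independent with variance at least $v_-$.

Fix $a'\in(a,1)$ and $\delta'>0$, and put $U=\|u\|+\delta'$. W.h.p. $\langle u^2\rangle\le U^2$. Then $y=\rho\sqrt{(1-a')v_-}\;u/U$ satisfies

$$\|y\|_\infty=o(1),\qquad\|y\|_2^2\le2(1-a')v_-\ln N.$$

It suffices to show that w.h.p. $y$ lies in $K=\operatorname{conv}\{\pm X_j\}$. The lemma then follows by rescaling, with $a'-a$ and $\delta'$ small.

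*Half-spaces.* Fix $\theta\ne0$ and $j$. Choose $X=\pm X_j$ so that $\theta\cdot\mathbb EX\ge0$. Let $P'$ be the product law on $\{\pm1\}^M$ with mean $\mathbb EX+y$. Under $P'$, the variable $Y=\theta\cdot(X-\mathbb EX-y)$ is centered and satisfies $\mathbb E'Y^4\le C(\mathbb E'Y^2)^2$. Hence $P'(Y\ge0)$ is bounded below by a positive constant.

Under $P'$, the log-likelihood ratio $\ln(dP'/dP)$ has mean at most $(1+o(1))\|y\|_2^2/2v_-$ and variance $O(\ln N)$. By Chebyshev's inequality it is w.h.p. at most $(1-a'+o(1))\ln N$. Changing measure gives, uniformly in $\theta$ and $j$,

$$P(|\theta\cdot X_j|\ge\theta\cdot y)\ge p:=N^{-(1-a')-o(1)}.$$

*Compression.* Suppose $y\notin K$, and let $z$ be the point of $K$ nearest to $y$. By Carathéodory's theorem, $z$ lies in the convex hull of $M+1$ signed columns. It is also the nearest point of that hull, so those columns determine $\theta=y-z$. All other columns satisfy $|\theta\cdot X_j|\le\theta\cdot z<\theta\cdot y$. Therefore

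$$P(y\notin K)\le(2N)^{M+1}(1-p)^{n-M-1}.$$

This tends to zero because $np=N^{a'-o(1)}\gg M\ln N$. ∎

**Lemma 4.** *Consider samples for which the conclusion of Lemma 1(b) holds and $\langle q^*\rangle=1+o(1)$. Suppose some weights $q$ with $\|q-q^*\|_\infty=o(1)$ satisfy $\langle qx\rangle=e+e'$, where $\|e\|_2=o(1)$ and $\|e'\|_\infty\le c_1\rho$ for a fixed $c_1<c$. Then $F$ has a minimizer, and every minimizer satisfies $\|\hat J-J^*\|_2=o(1)$.*

**Proof.** We may normalize $\langle q\rangle=1$. Fix a small $t>0$, and let $\|b\|_2=t$. Lemma 1(b), applied to $b-e$, gives positive weights $p=q+f$ with $\langle p\rangle=1$ and $\|\langle px\rangle-b\|_\infty\le\lambda$. Since $q^*$ is bounded below,

$$\langle p\ln(p/q^*)\rangle\le\langle(p-q^*)^2/q^*\rangle+\langle p-q^*\rangle\le Ct^2+o(1).$$

Also $\langle p\ln q^*\rangle=-J^*\cdot b-\ln S+o(1)$. Inserting $p$ into (5) and optimizing over $b$, we get for all $J$

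$$F(J)\ge\ln S+t\|J-J^*\|_2-Ct^2-o(1).$$

Since $F(J^*)=\ln S+o(1)$ and $t$ is arbitrarily small, the claim follows. ∎

## S4. Collapse and exact recovery

**Proof of Theorem 2.** For (a), the last identity in (4) gives $\mathbb E[(q^*)^2(\sigma_j-s_N)^2]=\mathbb E(\sigma_j-s_N)^2/S^2$. Apply Lemma 2 to $q^*$, and then Lemma 4.

For (b), apply Lemma 3 to $u=(1-w_N\cdot x)_+$. The vector $J=w_N+\Delta$ satisfies $J\cdot x\ge1$ on every sample, and w.h.p. $\lambda\|J\|_1<1$. Thus $F(tJ)\le-t(1-\lambda\|J\|_1)\to-\infty$ as $t\to\infty$. ∎

**Proof of Theorem 3(i).** Well-separated balls of radius $r$ give the noise floor $1-m_r^2$, which tends to $v$. Apply Theorem 2(b) with a vector $w$ that nearly attains $R$. ∎

**Clustering.** For a homogeneous sequence, put $s_N=N^{-1}\sum_{j\ne0}\sigma_j$ if $m>0$, and $s_N=0$ otherwise. Let $\xi_j=\sigma_j-s_N$. Transitivity and (H2) give, uniformly in $j$,

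$$\mathbb E[\mu_js_N]=\mathbb E[\sigma_js_N]+o(1)=m^2+o(1).$$

Hence $\mathbb E\xi_j^2\to v$ uniformly in $j$, and $\mathbb E(\mu_j-s_N)^2\le m_r^2-m^2+o(1)$.

Call a function *local* if it depends on finitely many spins. Replacing distant spins by their conditional means, we obtain for every fixed local $\phi$

$$\mathbb E[\phi\,\sigma_js_N]\to m^2\,\mathbb E\phi,\qquad\mathbb E[\phi\,\xi_j^2]\to v\,\mathbb E\phi,\qquad\mathbb E[\xi_j\xi_k]\to0.\tag{S3}$$

Here we first let $N\to\infty$. We then let the distance from $j$ to $0$ tend to infinity, or the distance from $j$ to $k$ in the last limit.

**Proof of Theorem 3(iii).** We verify the hypotheses of Lemma 4 with probability $1-o(1/N)$. A union bound over sites then finishes the proof.

Choose $0<c_0<c$ with $(1-a)v/S^2<c_0^2$. By (4), the variables $Z_j=\langle q^*\sigma_0\xi_j\rangle$ are centered and satisfy (S2) with $V=v/S^2$. By Hoeffding's inequality, they are all $O(\rho)$ except with probability $N^{-3}$.

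Let $n=\lceil\rho^{-2}/\ln\rho^{-2}\rceil$, so that $n\to\infty$, $n\rho^2\to0$ and $n=N^{a-o(1)}$. Let $T$ be the average of the $n$ largest values of $|Z_j|$. Then

$$\mathbb ET\le c_0\rho+n^{-1}\sum_j\mathbb E(|Z_j|-c_0\rho)_+=(c_0+o(1))\rho.$$

Equivalently, $T$ is the maximum of $w\cdot Z$ over vectors with $n$ entries equal to $\pm1/n$ and the others zero. The summands $q^*\sigma_0\,w\cdot\xi$ are bounded by a constant $K$. By (4) and (S3), their variances are at most some $\omega^2=o(1)$. Bousquet's inequality [21] states that, with probability at least $1-e^{-t}$,

$$T\le\mathbb ET+\sqrt{2t(\omega^2+2K\,\mathbb ET)/M}+Kt/3M.$$

Take $t=2\ln N$. Then fewer than $n$ of the $|Z_j|$ exceed $(c_0+o(1))\rho$, and these coordinates have total $\ell_2$ norm $o(1)$. If $m=0$, the weights $q=q^*$ therefore satisfy Lemma 4.

If $m>0$, we must also remove the common term $Z_*=\langle q^*\sigma_0s_N\rangle$, which is $O(\rho)$ by Hoeffding's inequality. Use the weights $q=q^*(1-Z_*\sigma_0s_N/m^2)$, for which

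$$\langle qx_j\rangle=Z_j+Z_*\big(1-\langle q^*s_N\sigma_j\rangle/m^2\big).$$

The bracket is bounded. By (S3) and Hoeffding's inequality, it is arbitrarily small outside a set of sites of bounded size. So $q$ satisfies Lemma 4. ∎

## S5. Analysis of the biased phase

Expectations now refer to $P_\infty$, unless written $\mathbb E_N$. Let $\mathcal H$ be the space of square-integrable functions that are even under the global spin flip. Let $\mathcal L\subset\mathcal H$ be the closed span of the $x_j$. Since $P^\pm$ are extremal, the tail $\sigma$-field is generated by the variable $s$ that equals $\pm m$ in the phase $P^\pm$.

**Linear fields.** The covariances in (H3) are nonnegative. So for finitely supported $w$,

$$\Big\|w\cdot x-\Big(\sum_jw_j\Big)\sigma_0s\Big\|^2\le\chi\|w\|_2^2.\tag{S4}$$

Taking $w$ uniform on a large set shows that $\sigma_0s\in\mathcal L$.

Let $D(g)=\inf_{t\in\mathbb R}\mathbb E|g-t|$. Lemma 1(a) gives $D(w\cdot x)\ge\kappa^2\|w\|_2$. The variable $\sigma_0s$ is either zero or non-constant, so (S4) yields

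$$\|g\|\le CD(g)\qquad(g\in\mathcal L).\tag{S5}$$

It also follows that $w\cdot x\mapsto w$ extends to a bounded map $g\mapsto w(g)$ from $\mathcal L$ to $\ell_2$, with kernel $\mathbb R\sigma_0s$.

The even local function $f_k=x_k/\big(4P_\infty(\sigma_0,\sigma_k\mid\text{other spins})\big)$ satisfies $\mathbb Ef_k=0$ and $\mathbb E[f_kx_j]=\delta_{jk}$. Hence $w_k(g)=\mathbb E[f_kg]$.

**Bounds on $R$.** Taking $g=\sigma_0s$ in $R=\inf_{g\in\mathcal L}\mathbb E(1-g)_+^2$ gives $R\le v$.

The function $q=1-\sigma_0\tanh h$ is nonnegative and orthogonal to $\mathcal L$, with $\mathbb Eq=\mathbb Eq^2=\mathbb E\operatorname{sech}^2h$. From $\mathbb Eq\le\|q\|\,\|(1-g)_+\|$ we get $R\ge\mathbb E\operatorname{sech}^2h$. This exceeds $S^2$ because $|h|$ is not constant.

**The limiting problem.** Put $\tau^2=c^2/((1-a)v)$. The assumption $a_0<a<a_1$ reads

$$1/R<\tau^2<1/S^2.$$

Project the constant $1$ onto the closure of the cone $\{g-f:g\in\mathcal L,\ f\in\mathcal H,\ f\ge0\}$. The residual $p$ is nonnegative and orthogonal to $\mathcal L$, with $\mathbb Ep=\mathbb Ep^2=R$. Mixing $p/R$ with a small amount of $q^*$ gives $\bar q\in\mathcal H$ such that

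$$\operatorname{ess\,inf}\bar q>0,\qquad\mathbb E\bar q=1,\qquad\bar q\perp\mathcal L,\qquad\|\bar q\|<\tau.$$

Fix $k$. For small $|t|$, define on $\mathcal L\times\mathcal H$

$$\Psi_t(g,u)=\ln\mathbb Ee^{-g-u}+\tau\|u\|+t\,w_k(g),\qquad\psi(t)=\inf\Psi_t.$$

The function $u$ represents the field fitted by irrelevant spins, and $\tau\|u\|$ is its price from Lemma 3.

Apply the Gibbs inequality with the weight $\bar q+tf_k+f$, where $f\in\mathcal H$ is centered and uniformly small. Optimizing over $f$ and using (S5) gives

$$\Psi_t(g,u)\ge\eta(\|g\|+\|u\|)-\tau^2,$$

with $\eta>0$ independent of small $t$. The functional is convex and lower semicontinuous, so it has a minimizer $(g_t,u_t)$.

Let $q_t$ be $e^{-g_t-u_t}$ normalized to mean one. Varying $u$ in bounded directions gives $\|q_t\|\le\tau$, and $q_t=\tau u_t/\|u_t\|$ if $u_t\ne0$. Varying $g$ in the directions $x_j$ gives the first of the following identities, and the second follows by substitution:

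$$\mathbb E[q_tg]=t\,w_k(g)\quad(g\in\mathcal L),\qquad\psi(t)=-\mathbb E[q_t\ln q_t].\tag{S6}$$

**Uniqueness at $t=0$.** Suppose $u_0=0$. Then $q_0-q^*$ is orthogonal to both $\mathcal L$ and the constants, and hence to $\ln q_0-\ln q^*$. This forces $q_0=q^*$, which contradicts $\|q^*\|=1/S>\tau$. So $u_0=\mu q_0$ for some $\mu>0$, and $\|q_0\|=\tau$.

The map $z\mapsto\ln\mathbb Ee^{-z}$ is strictly convex modulo constants. A second minimizer $(g',\mu'q_0)$ therefore has the same $q_0$, and $g_0-g'+(\mu-\mu')q_0$ is constant. Pairing with $q_0$ shows that this constant is $(\mu-\mu')\tau^2$.

If $\mu\ne\mu'$, then $1-q_0/\tau^2\in\mathcal L$. This gives $R\le\|q_0/\tau^2\|^2=1/\tau^2$, a contradiction. So the minimizer is unique, and we define $w^\circ=w(g_0)$. Uniform coercivity and weak lower semicontinuity then give

$$w_k(g_t)\to w_k^\circ\qquad(t\to0).\tag{S7}$$

**The limit is biased.** Suppose $w^\circ=J^*$. Then $g_0=\sigma_0y$, where $y=h+\theta s$ for some $\theta\in\mathbb R$. Since $\ln q_0+\mu q_0=-g_0+\text{const}$, we can write $\ln q_0=\phi(g_0)$ with $-1<\phi'<0$.

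The conditional mean of $q_0\sigma_0$ given the other spins has the sign of

$$\Gamma_s(h)=2h+\phi(y)-\phi(-y).$$

This function is strictly increasing in $h$, and $\Gamma_{-s}(-h)=-\Gamma_s(h)$. So there is $b\in\mathbb R$ such that $\Gamma_s(h)(h-bs)\ge0$ almost surely, with strict inequality on an event of positive probability. Thus $\mathbb E[q_0\sigma_0(h-bs)]>0$, which contradicts $q_0\perp\mathcal L$.

**Upper bound on the objective.** Fix $\delta>0$. Let $z$ be the conditional mean of $g_0+u_0$ given the spins in a large ball. By Jensen's inequality, $\mathbb Ee^{-z}\le\mathbb Ee^{-g_0-u_0}$.

Choose a finitely supported $w$ with $w\cdot x$ close to $g_0$ in $L^2$. Then $u=z-w\cdot x$ is local and close to $u_0$. Apply Lemma 3 to $u$, with noise floor $1-m_r^2$ for large $r$. The vector $w+\Delta$ produces the field $z$ on every sample. Therefore w.h.p.

$$\inf F\le\psi(0)+\delta.\tag{S8}$$

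**Lower bound on the objective.** We claim that for each small $t$ and each $\delta>0$ there is $\eta'>0$ such that w.h.p.

$$F(J)+tJ_k\ge\psi(t)-\delta+\eta'\rho\|J\|_1\qquad\text{for all }J.\tag{S9}$$

We turn $q_t$ into admissible sample weights in three steps.

*Step 1: create slack.* Mix $q_t$ with a small amount of $\bar q+tf_k$. The result $q$ has mean one and still satisfies the first identity in (S6). It also satisfies $\operatorname{ess\,inf}q>0$, $\|q\|<\tau$ and $\mathbb E[q\ln q]\le-\psi(t)+\delta/2$. Fix $c_1<c$ with $(1-a)v\|q\|^2<c_1^2$. Below, $\delta'>0$ is small and the constants do not depend on it.

*Step 2: localize.* A conditional mean of $q$ gives an even local function $q''\ge\operatorname{ess\,inf}q$ with $\|q''-q\|\le\delta'$. The function $q\sigma_0$ is odd and orthogonal to $s$, so its conditional mean given the tail vanishes. By backward martingale convergence, there is a finite set $\Lambda\ni0$ for which

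$$\zeta=\mathbb E[q''\sigma_0\mid\text{spins outside }\Lambda]$$

satisfies $\|\zeta\|\le2\delta'$. This function is odd and local. Define $q'$ by normalizing

$$q''+\frac{(-\sigma_0\zeta)_+}{P_\infty(\sigma_0\mid\text{other spins})}$$

to mean one. The added term is nonnegative. Its product with $\sigma_0$ has conditional mean $-\zeta$ given the other spins. Thus $q'$ is local and bounded below independently of $\delta'$, it satisfies $\|q'-q\|\le C\delta'$, and

$$\mathbb E[q'\sigma_0\mid\text{spins outside }\Lambda]=0.$$

This identity involves only local conditional laws, so it also holds on $G_N$ for large $N$. In particular $\mathbb E_N[q'x_j]=0$ for $j\notin\Lambda$, and $\mathbb E[q'\sigma_0s]=0$. The dual form of (S4) gives

$$\sum_j\big(\mathbb E[q'x_j]-t\delta_{jk}\big)^2=\sum_j\big(\mathbb E[(q'-q)\sigma_0(\sigma_j-s)]\big)^2\le\chi\|q'-q\|^2.$$

By (H1), the vector $\mathbb E_N[q'x]$ is therefore within $C\delta'+o(1)$ of $(t\delta_{jk})_j$ in $\ell_2$.

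*Step 3: balance the sample.* By (S3), Lemma 2 applies to $q'$ with the constant $c_1$. Normalize $q'$ on the sample, and remove the $\ell_2$ discrepancy by Lemma 1(b). This changes each weight by at most $C\delta'+o(1)$. We obtain positive weights $\tilde q$ with $\langle\tilde q\rangle=1$ and

$$\max_j|\langle\tilde qx_j\rangle-t\delta_{jk}|\le(c_1+C\delta')\rho.$$

The functional $\mathbb E[q\ln q]$ is Lipschitz in $L^2$ on $L^2$-bounded sets of weights with a common positive lower bound, and the same holds for sample averages. So for small $\delta'$ we have $c_1+C\delta'<c$ and, w.h.p., $\langle\tilde q\ln\tilde q\rangle\le-\psi(t)+\delta$. Inserting $\tilde q$ into (5) proves (S9).

**Convergence.** At $t=0$, (S9) shows that $F$ is coercive, so it has a minimizer. For any minimizer $\hat J$, (S8) and (S9) give w.h.p.

$$t\hat J_k\ge\psi(t)-\psi(0)-2\delta\ge t\,w_k(g_t)-2\delta.$$

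The last step uses $\Psi_0(g_t,u_t)\ge\psi(0)$. Apply this with small $t$ of both signs and $\delta\ll|t|$. By (S7), $\hat J_k\to w_k^\circ$ in probability. This completes the proof of Theorem 3. ∎

## References

1. A. Y. Lokhov, M. Vuffray, S. Misra, M. Chertkov, Optimal structure and parameter learning of Ising models, *Sci. Adv.* 4 (2018); arXiv:1612.05024.
2. P. Ravikumar, M. J. Wainwright, J. D. Lafferty, High-dimensional Ising model selection using $\ell_1$-regularized logistic regression, *Ann. Statist.* 38 (2010).
3. M. Vuffray, S. Misra, A. Y. Lokhov, M. Chertkov, Interaction screening: efficient and sample-optimal learning of Ising models, *NeurIPS* (2016).
4. A. Klivans, R. Meka, Learning graphical models using multiplicative weights, *FOCS* (2017).
5. S. Wu, S. Sanghavi, A. G. Dimakis, Sparse logistic regression learns all discrete pairwise graphical models, *NeurIPS* (2019).
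6. N. P. Santhanam, M. J. Wainwright, Information-theoretic limits of selecting binary graphical models in high dimensions, *IEEE Trans. Inf. Theory* 58 (2012).
7. J. Bento, A. Montanari, Which graphical models are difficult to learn?, *NeurIPS* (2009).
8. X. Meng, T. Obuchi, Y. Kabashima, Ising model selection using $\ell_1$-regularized linear regression: a statistical mechanics analysis, *NeurIPS* (2021).
9. P. C. Bellec, G. Lecué, A. B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality, *Ann. Statist.* 46 (2018).
10. P. C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.
11. S. Stojanovic, K. Donhauser, F. Yang, Tight bounds for maximum $\ell_1$-margin classifiers, arXiv:2212.03783.
12. M. Dudík, S. J. Phillips, R. E. Schapire, Maximum entropy density estimation with generalized regularization and an application to species distribution modeling, *J. Mach. Learn. Res.* 8 (2007).
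13. M. Morgenstern, Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$, *J. Combin. Theory B* 62 (1994).
14. R. Gheissari, A. Sinclair, Low-temperature Ising dynamics with random initializations, arXiv:2106.11296.
15. A. Montanari, E. Mossel, A. Sly, The weak limit of Ising models on locally tree-like graphs, *Probab. Theory Relat. Fields* 152 (2012); arXiv:0912.0719.
16. M. Aizenman, D. J. Barsky, R. Fernández, The phase transition in a general class of Ising-type models is sharp, *J. Stat. Phys.* 47 (1987).
17. H. Duminil-Copin, S. Goswami, A. Raoufi, Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature, *Commun. Math. Phys.* 374 (2020).
18. S. Mendelson, Learning without concentration, *J. ACM* 62 (2015).
19. M. E. Dyer, Z. Füredi, C. McDiarmid, Volumes spanned by random points in the hypercube, *Random Struct. Algorithms* 3 (1992).
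20. N. Littlestone, M. K. Warmuth, Relating data compression and learnability, technical report, UC Santa Cruz (1986).
21. O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math.* 334 (2002).
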